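# The Exact Anytime Regret of Adversarial Bandits and the Optimality of FTRL

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow-the-Regularized-Leader (FTRL) with the 1/2-Tsallis entropy is the standard bandit algorithm when neither the horizon nor the type of environment is known. With $d$ arms it guarantees adversarial pseudo-regret $(2+o(1))\sqrt{dt}$. This paper determines the best guarantee $c_d\sqrt t$ that any horizon-free algorithm can have against adaptive adversaries. For every $d$, the constant $c_d$ is the value of a convex program over regularizers. As a consequence, FTRL with a fixed regularizer and learning rate $t^{-1/2}$ comes arbitrarily close to $c_d$, and it can do so while keeping logarithmic stochastic regret. For two arms we solve the program and obtain $c_2\approx0.746$. For many arms we prove $1<\liminf c_d/\sqrt d\le\limsup c_d/\sqrt d\le1.1$. We also show that, for every $d\ge2$, not knowing the horizon raises the minimax regret by a factor bounded away from one.

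## 1 Introduction

In the multi-armed bandit problem, a learner repeatedly selects one of $d$ arms and sees only the loss of that arm. When an adversary chooses the losses, the minimax regret after $t$ rounds has order $\sqrt{dt}$ (Auer et al., 2002; Audibert and Bubeck, 2009). When the losses are i.i.d., logarithmic regret is possible.

A single FTRL algorithm attains both orders. It samples from
$$p_t=\arg\min_{p\in\Delta^{d-1}}\ \eta_t\langle p,\hat L_t\rangle+\Psi(p),$$
where $\hat L_t$ is an importance-weighted estimate of the cumulative loss, $\eta_t\propto t^{-1/2}$, and $\Psi(p)\propto-\sum_i\sqrt{p_i}$. This is 1/2-Tsallis-INF (Zimmert and Seldin, 2021). Its stochastic behavior is now understood in detail. Zhan et al. (2025) proved that its sampling simple regret is $\mathcal O(t^{-1})$, and Riou and Honda (2027) found its exact regret constant for two arms.

The adversarial side is understood much less precisely. The anytime bound of Zimmert and Seldin is $2\sqrt{dt}+\mathcal O(d\log t)$, which is nearly 15 times the lower bound they compare it with. To our knowledge, the optimal anytime constant has not been identified for any $d\ge2$. It has therefore been unclear whether anything is lost through the regularizer, through the FTRL scheme, or through the unknown horizon. We ask:

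> *What is the smallest regret that a bandit algorithm can guarantee at all large times, and does FTRL attain it?*

### 1.1 Contribution

We answer this question for pseudo-regret against adaptive adversaries, the model used by Zimmert and Seldin (2021).

The usual FTRL analysis bounds the regret by a penalty term plus a stability term. We prove that the best bound of this form is also a lower bound for **all** algorithms, with no loss in the constant (Theorem 3.1). Nearly optimal regularizers can be written as a small multiple of the Tsallis regularizer plus a smooth convex function, and they retain the Best-of-Both-Worlds (BOBW) property.

We then analyze the resulting convex program. For two arms it reduces to an integrable differential equation (Theorem 3.2). For many arms we locate its value within ten percent (Theorem 3.3). The resulting anytime bound, $1.1\sqrt{dt}$ to leading order, is smaller than the bound $\sqrt{2dT}$ previously published for a known horizon $T$. Finally, we separate the anytime and known-horizon problems for every number of arms (Theorem 3.4).

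### 1.2 Related Works

**Minimax constants in bandits.** Lattimore and Szepesvári (2019) proved the known-horizon bound $\sqrt{2dT}$. Zimmert and Lattimore (2019) matched its leading term with mirror descent by centering the losses at $1/2$, a device we also use. Lattimore (2015) raised the question of exact constants. Kobzar and Kohn (2022) obtained exact asymptotics for the symmetric two-armed Bernoulli problem, and Bayraktar et al. (2022) derived bounds by PDE methods. These works assume a known horizon.

**Unknown horizons.** With full information and two experts, Luo and Schapire (2014) showed that an unknown horizon is strictly harder. Harvey et al. (2020) found the exact anytime constant in that setting. Theorem 3.2 is a bandit counterpart of their result.

**Universality of regularization.** With full information, mirror descent is near-optimal for a suitable regularizer (Srebro et al., 2011), and Gatmiry et al. (2025) compute regularizers that are optimal up to a constant factor. Lattimore and György (2021) relate mirror descent to the information ratio. We borrow the idea of using a game value as a potential from Rakhlin et al. (2012). The view of an informed adversary as the controller of a posterior martingale goes back to Aumann and Maschler (1995).

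**Organization.** Section 2 fixes the model and the algorithm, and Section 3 states the results. Section 4 explains the main ideas. Section 5 proves Theorem 3.1, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Preliminaries

### 2.1 The Problem Setting and Notation

In round $t$ the adversary chooses $\ell_t\in[0,1]^d$, using the past actions and its own randomness. The learner draws $I_t$ from a distribution $q_t$ determined by its past actions and observations, and then sees $\ell_{t,I_t}$. For an algorithm $\pi$, set
$$R_\pi(j,t)=\sup_{\text{adversaries}}\mathbb E\sum_{s=1}^t(\ell_{s,I_s}-\ell_{s,j}),\qquad \operatorname{Reg}_t(\pi)=\max_jR_\pi(j,t).$$
The *anytime* and *known-horizon* constants are
$$c_d=\inf_\pi\limsup_{t\to\infty}\frac{\operatorname{Reg}_t(\pi)}{\sqrt t},\qquad v_d=\limsup_{T\to\infty}\inf_\pi\frac{\operatorname{Reg}_T(\pi)}{\sqrt T}.$$

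**Notation.** We write $\Delta^{d-1}$ for the simplex, $\Delta_\circ$ for its relative interior, and $\mathbb T=\{u\in\mathbb R^d:\sum_iu_i=0\}$ for its tangent space. Hessians of functions on the simplex are quadratic forms on $\mathbb T$. For vectors $u_1,\dots,u_d$, the symbol $u_{ii}$ is coordinate $i$ of $u_i$. We put $S(p)=\sum_i\sqrt{p_i}$.

### 2.2 FTRL Policy

It is convenient to work with the concave function $N=-\Psi$. We call $N:\Delta_\circ\to[0,\infty)$ *admissible* if it is $C^2$ with negative definite Hessian. We call it *regular* if $N=U+\varepsilon S$, where $\varepsilon>0$ and $U$ is nonnegative, concave and $C^2$ on a relative neighborhood of $\Delta^{d-1}$.

For admissible $N$, define
$$m_i(p)=\max_{u\in\mathbb T}\big\{2u_i+\nabla^2N(p)[u,u]\big\},\qquad \Lambda_N(p)=\sum_{i=1}^d\frac{m_i(p)}{4p_i},$$
$$\Gamma(N)=\sup_{p\in\Delta_\circ}\big\{N(p)+\Lambda_N(p)\big\}.$$
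Here $m_i$ is a diagonal entry of the inverse Hessian of $\Psi$ on $\mathbb T$. Rescaling $u$ gives
$$\Gamma(N)=\sup_{p\in\Delta_\circ}\ \sup_{u_1,\dots,u_d\in\mathbb T}\Big\{N(p)+\sum_i\big(u_{ii}+p_i\nabla^2N(p)[u_i,u_i]\big)\Big\}.\tag{1}$$
In particular, $\Gamma$ is convex in $N$.

> **Algorithm 1 (FTRL).** *Input:* a regular $N=U+\varepsilon S$ and inverse learning rates $\gamma_t\ge1$, by default $\gamma_t=\sqrt t$. Set $C_0=4/\varepsilon$ and $\hat L_1=0$. In round $t$:
>
> 1. Compute $p_t=\arg\min_{p\in\Delta^{d-1}}\{\langle p,\hat L_t\rangle-\gamma_tN(p)\}$.
> 2. Play $I_t\sim q_t=(1-d\theta_t)p_t+\theta_t\mathbf 1$, where $\theta_t=\min\{1/(2d),\,C_0^2/\gamma_t^2\}$.
> 3. Set $\hat\ell_t=e_{I_t}(\ell_{t,I_t}-\frac12)/q_{t,I_t}$ and $\hat L_{t+1}=\hat L_t+\hat\ell_t$.

With the default learning rate, the added exploration is of order $1/t$. Its only purpose is to control the centered estimates.

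## 3 Main Results

### 3.1 The Exact Anytime Constant

**Theorem 3.1.** *For every $d\ge2$,*
$$c_d=\inf_{N\text{ admissible}}\Gamma(N)=\inf_{N\text{ regular}}\Gamma(N).$$
*For each regular $N$, Algorithm 1 satisfies $\operatorname{Reg}_t\le\Gamma(N)\sqrt t+o(\sqrt t)$. On i.i.d. losses with a unique optimal arm and minimum gap $\Delta_{\min}$, its pseudo-regret is at most $C_N\log(et)/\Delta_{\min}$, where $C_N$ depends only on $N$.*

Thus the FTRL scheme loses nothing in the adversarial constant, and neither does the requirement of logarithmic stochastic regret.

The Tsallis entropy is not the minimizer for large $d$. If $N=\kappa S+\text{const}$ is admissible, then evaluation at the uniform distribution gives $\Gamma(N)\ge(\kappa+\kappa^{-1})(\sqrt d-1)\ge2(\sqrt d-1)$. This should be compared with Theorem 3.3.

### 3.2 Two Arms and Many Arms

**Theorem 3.2.** *We have*
$$c_2=\inf_{k>0}\frac{e^{I(k)}}{\sqrt{2k}},\qquad I(k)=\int_0^\infty\Big[1-\Big(1+k\,\frac{\log\cosh w}{\sinh^2w}\Big)^{-1/2}\Big]dw.$$

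Numerically, $c_2\approx0.746$, with $k\approx5.7$. The proof is in Appendix B.

**Theorem 3.3.** *For every $d\ge2$ we have $c_d\le\sqrt{2(d-1)}$. Moreover,*
$$1<\liminf_{d\to\infty}\frac{c_d}{\sqrt d}\le\limsup_{d\to\infty}\frac{c_d}{\sqrt d}\le\frac{11}{10}.$$

Appendix C proves the upper bounds, and Appendix D proves the lower bound.

### 3.3 The Price of an Unknown Horizon

**Theorem 3.4.** *There is a universal $\delta>0$ such that $c_d\ge(1+\delta)v_d$ for all $d\ge2$.*

The proof is in Appendix E.

## 4 Proof Strategy

### 4.1 From an arbitrary algorithm to a regularizer

The main step is to construct a regularizer from the assumption that some algorithm has regret $c\sqrt t$. We let the adversary secretly draw a comparator $J$ and a remaining horizon $\tau$. The Bayes regret, minus the budget that the guarantee allows for this horizon, gives a concave function of the law of $J$. We show that it satisfies the differential inequality behind (1). There are two obstacles.

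First, the guarantee holds only at deterministic times, so the law of $\tau$ must not depend on the learner. Yet the adversary would like to stop according to what the learner has observed. We resolve this by drawing a stack of random signs for each arm in advance. Each pull reveals the next sign of that arm, and $(J,\tau)$ depends only on the stacks.

Second, the learner could exhaust some stacks early. To prevent this, the adversary adds a small loss to each arm that is sampled more often than its posterior probability of being $J$, and subtracts it from each arm that is sampled less often. This creates regret proportional to the $\ell_1$ distance between the sampling distribution and the posterior. The learner is then effectively forced to sample from the posterior, which produces the weights $p_i$ in (1).

### 4.2 A regularizer for many arms

We describe $N$ through a convex set of slack vectors $y$, where $y_i$ is the unused regret budget against arm $i$. The set is cut out by constraints on $d^{-1}\sum_i\log(1+D/y_i)$ at many scales $D$.

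Combining several potentials can increase the bandit stability term. For this particular family, we show that it does not (Lemma C.2). The bound then reduces to one scalar inequality for each $D$ (Lemma C.1).

## 5 Proof of Theorem 3.1

### 5.1 Upper bound

**Lemma 5.1.** *Let $N$ be regular. There are a constant $C$ and a bounded function $\omega$, with $\omega(\gamma)\to0$ as $\gamma\to\infty$, such that Algorithm 1 satisfies the following. For every sequence $\gamma_t\ge1$ (with $\gamma_0=0$), every adversary and every $j$,*
$$\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,j})\le\mathbb E\sum_{t=1}^T\big[(\gamma_t-\gamma_{t-1})N(p_t)+s_t\big]-\gamma_TN(e_j),$$
*where*
$$s_t=\min\Big\{\frac{\Lambda_N(p_t)+\omega(\gamma_t)}{2\gamma_t},\ \frac{C\sqrt{1-p_{t,j}}}{\gamma_t}+\frac C{\gamma_t^2}\Big\}.$$

This is the usual FTRL analysis, keeping the exact second-order term. The proof is in Appendix A.1.

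For $\gamma_t=\sqrt t$ we have $\gamma_t-\gamma_{t-1}\ge1/(2\gamma_t)$. The first bound on $s_t$ therefore gives $\operatorname{Reg}_T\le\Gamma(N)\sqrt T+o(\sqrt T)$.

For the stochastic claim we use self-bounding (Wei and Luo, 2018; Zimmert and Seldin, 2021). Let $j$ be the optimal arm, let $R$ be the pseudo-regret, and put $X=\sum_{t\le T}\mathbb E(1-p_{t,j})$. Regularity gives $N(p)-N(e_j)\le C'\sqrt{1-p_j}$. The second bound on $s_t$ and Cauchy–Schwarz yield
$$R\le C''\big(\sqrt{X\log(eT)}+\log(eT)\big).$$
Since $q_t\ge p_t/2$, we also have $R\ge\Delta_{\min}X/2$. Together these give $R\le C_N\log(eT)/\Delta_{\min}$.

### 5.2 A criterion for the existence of a regularizer

**Lemma 5.2.** *Suppose that for every small $\rho>0$ there is a nonnegative concave $C^2$ function $U$ on $\{p\in\Delta^{d-1}:\min_ip_i>2\rho\}$ such that*
$$U(p)+\sum_i\big(u_{ii}+(p_i+2\rho)\nabla^2U(p)[u_i,u_i]\big)\le c\tag{2}$$
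*for all such $p$ and all $u_1,\dots,u_d\in\mathbb T$. Then $\inf_{N\text{ regular}}\Gamma(N)\le c$.*

*Proof.* Put $\lambda=1-3d\rho$ and $\tilde p=\lambda p+3\rho\mathbf 1$. The function $N(p)=\lambda^{-2}U(\tilde p)+\varepsilon S(p)$ is regular, and $\nabla^2N(p)\preceq\nabla^2U(\tilde p)$. Maximizing (2) over the $u_i$ shows that the functions $m_i$ of $N$ satisfy
$$U(\tilde p)+\sum_i\frac{m_i(p)}{4(p_i+5\rho)}\le c.$$
Fix $\delta>0$. If $p_i\ge\delta$, then $p_i+5\rho\le(1+5\rho/\delta)p_i$. If $p_i<\delta$, then $m_i/(4p_i)\le\sqrt\delta/\varepsilon$ by Lemma A.1. Hence
$$\Gamma(N)\le\max\{\lambda^{-2},1+5\rho/\delta\}\,c+\varepsilon\sqrt d+d\sqrt\delta/\varepsilon.$$
Choose $\varepsilon$ small, then $\delta$, then $\rho$. ∎

By (1), every admissible $N$ satisfies (2) with $c=\Gamma(N)$. So the two infima in Theorem 3.1 agree. It remains to verify the hypothesis of Lemma 5.2 for every $c>c_d$.

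### 5.3 The value function and one block of play

Fix $c>c_d$. Then some algorithm $\pi_0$ satisfies $R_{\pi_0}(j,t)\le c\sqrt t+C_1$ for all $j$ and $t$, where $C_1$ is a constant.

For a finitely supported law $\mu$ of a pair $(J,\tau)\in\{1,\dots,d\}\times\{0,1,\dots\}$, define
$$\mathcal B(\mu)=\inf_\pi\mathbb E_\mu R_\pi(J,\tau).$$
For $n\ge1$, define
$$V_n(p)=\sup\big\{\mathcal B(\mu)-c\,\mathbb E_\mu\sqrt{n+\tau}\ :\ J\sim p\text{ under }\mu\big\}.$$
The function $\mathcal B$ is an infimum of linear functions, so $\mathcal B$ and $V_n$ are concave. Taking $\tau=0$ for the lower bound and $\pi=\pi_0$ for the upper bound gives
$$-c\sqrt n\le V_n\le C_1.\tag{3}$$

**Lemma 5.3.** *Fix $\rho>0$, a point $p$ with $\min_ip_i>2\rho$, vectors $u_1,\dots,u_d\in\mathbb T$ with $u_{ii}\ge0$, and $\lambda\in(0,1/3)$. Suppose that $m$ is sufficiently large and $m/n$ is sufficiently small.*

*Then there is a mean-zero random vector $\zeta\in\mathbb T$ with $\|\zeta\|_\infty\le\min\{\rho/2,\,C\sqrt{m/n}\}$ and with covariance $\sum_i\sigma_iu_iu_i^\top$, where $0\le\sigma_i\le(p_i+2\rho)m/n$, such that*
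$$V_n(p')\ge\mathbb EV_{n+m}(p'+\zeta)+(1-3\lambda)\frac m{2\sqrt n}\sum_iu_{ii}\tag{4}$$
*for every $p'\in\Delta^{d-1}$ with $\|p'-p\|_\infty\le\rho$. The constant $C$ does not depend on $m$ or $n$.*

*Proof.* **The prior.** Let $k_i=\lfloor(p_i+2\rho)m\rfloor$, so that $k_i\le m$. Let $w_1,\dots,w_d$ be independent simple symmetric random walks started at $0$. Stop $w_i$ after $k_i$ steps, or earlier if $|w_i|\ge\sqrt{m/\lambda}$. Set
$$\zeta=-\frac1{\sqrt n}\sum_iw_i(\infty)\,u_i.$$
This vector has mean zero, and it has the stated covariance because $\mathbb Ew_i(\infty)^2\le k_i$. The bound on $\|\zeta\|_\infty$ holds when $m/n$ is small. The same bound holds when the walks are evaluated at arbitrary times.

For each of the finitely many values of $\zeta$, choose a law $\mu_\zeta$ that is $\eta$-optimal in the definition of $V_{n+m}(p'+\zeta)$. Given the walks, draw $(J,\tau)\sim\mu_\zeta$. Let $\mu$ be the law of $(J,m+\tau)$. It does not depend on any algorithm, and its first marginal is $p'$.

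**The adversary.** Fix an algorithm $\pi$ with sampling distributions $q_t$. For $t\le m$, let $n_{t,i}$ be the number of pulls of arm $i$ before round $t$. Define
$$\xi_{t,i}=w_i(n_{t,i}+1)-w_i(n_{t,i}),\qquad r_t=p'-\frac1{\sqrt n}\sum_iw_i(n_{t,i})u_i,$$
$$\ell_{t,i}=\tfrac12\big(1+(1-\lambda)\xi_{t,i}+\lambda\operatorname{sign}(q_{t,i}-r_{t,i})\big)\in[0,1].$$
After round $m$, let $\pi'$ be the continuation of $\pi$ from the observed history. The adversary then switches to a strategy that attains $R_{\pi'}(J,\tau)$ up to $\eta$.

Conditionally on $(J,\tau)$, this is a legitimate randomized adaptive adversary, because it can draw the walks from their conditional law before play begins.

**Regret in the block.** Let $\mathscr G_t$ be generated by the actions and the increments $\xi_{s,I_s}$ for $s<t$. Both $q_t$ and $r_t$ are $\mathscr G_t$-measurable. Given $\mathscr G_t$, the unrevealed parts of the walks are independent stopped walks, and $I_t$ is independent of them and of $J$. Consequently,
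$$\mathbb P(J=j\mid\mathscr G_t)=r_{t,j},\qquad \mathbb E[\xi_{t,I_t}\mid\mathscr G_t]=0,$$
$$\mathbb E[\xi_{t,j}\mathbf 1_{\{J=j\}}\mid\mathscr G_t]=\mathbb E[\xi_{t,j}(p'_j+\zeta_j)\mid\mathscr G_t]=-\frac{u_{jj}}{\sqrt n}\mathbf 1_{E_{t,j}},$$
where $E_{t,j}$ is the event that $w_j$ has not stopped by step $n_{t,j}$.

Put $Y=\sum_{t\le m}\|q_t-r_t\|_1$. The expected regret against $J$ in the first $m$ rounds is then exactly
$$\frac\lambda2\,\mathbb EY+\frac{1-\lambda}{2\sqrt n}\sum_{t\le m}\sum_ju_{jj}\,\mathbb P(E_{t,j}).\tag{5}$$

There are two ways for $w_j$ to stop. By Kolmogorov's inequality, $|w_j|$ reaches $\sqrt{m/\lambda}$ with probability at most $\lambda$. For the other way, note that $r_{t,j}\le p_j+3\rho/2$. Hence the total number of pulls of $j$ in the block is at most
$$(p_j+3\rho/2)m+Y+\Big|\sum_{t\le m}(\mathbf 1_{\{I_t=j\}}-q_{t,j})\Big|.$$
The last term has expectation at most $\sqrt m$. Markov's inequality now gives
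$$\mathbb P(E_{t,j})\ge1-\lambda-\frac{2(\mathbb EY+\sqrt m+1)}{\rho m}.$$
Substitute this into (5). The coefficient of $\mathbb EY$ is at least $\lambda/2-\sum_ju_{jj}/(\rho\sqrt n)$, which is nonnegative for large $n$. For large $m$, (5) is therefore at least
$$b:=(1-3\lambda)\frac m{2\sqrt n}\sum_ju_{jj},$$
uniformly in $\pi$.

**Regret after the block.** Given the walks and the first $m$ rounds, $(J,\tau)$ has law $\mu_\zeta$. So the conditional expected regret after round $m$ is at least $\mathcal B(\mu_\zeta)-\eta$. Since $\pi$ was arbitrary,
$$\mathcal B(\mu)\ge b+\mathbb E\,\mathcal B(\mu_\zeta)-\eta.$$
Subtracting $c\,\mathbb E\sqrt{n+m+\tau}$ and letting $\eta\downarrow0$ proves (4). ∎

### 5.4 Averaging over time scales

Fix $\rho$ and a smooth probability density $\varphi$ on $\mathbb T$ supported in $\{\|u\|_\infty\le\rho\}$. On $\{\min_ip_i>\rho\}$, define
$$U_n=(c+V_n/\sqrt n)*\varphi.$$
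By (3), these functions are nonnegative and concave, and their derivatives of each order are bounded uniformly in $n$. By Arzelà–Ascoli, the averages
$$\frac1L\int_0^LU_{\lfloor e^s\rfloor}\,ds$$
converge locally in $C^2$, along some sequence $L\to\infty$, to a nonnegative concave function $U$.

Fix $p$, $u_i$ and $\lambda$ as in Lemma 5.3, and put
$$Q(f)=\sum_i(p_i+2\rho)\nabla^2f(p)[u_i,u_i].$$
Average (4) over $p'$ against $\varphi$, divide by $\sqrt n$, and apply Taylor's theorem. Because the Hessians are negative semidefinite, each $\sigma_i$ may be replaced by its upper bound. We obtain
$$U_n(p)-c\ge\sqrt{1+\tfrac mn}\,\Big(U_{n+m}(p)-c+\tfrac m{2n}Q(U_{n+m})\Big)+(1-3\lambda)\tfrac m{2n}\sum_iu_{ii}-\mathcal O\big((\tfrac mn)^{3/2}\big).$$

For a small fixed $h>0$, take $n=\lfloor e^s\rfloor$ and $n+m=\lfloor(1+h)e^s\rfloor$. The inequality holds for all large $s$, and $m/n\to h$. Average it over $s$. A fixed shift of $s$ does not change the limit of the averages, so
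$$U(p)-c\ge\sqrt{1+h}\,\Big(U(p)-c+\tfrac h2Q(U)\Big)+(1-3\lambda)\tfrac h2\sum_iu_{ii}-\mathcal O(h^{3/2}).$$
Rearrange, divide by $h/2$, and let $h\downarrow0$ and then $\lambda\downarrow0$. This gives (2) when all $u_{ii}\ge0$. The general case follows by replacing $u_i$ with $-u_i$ where necessary.

Lemma 5.2 now yields $\inf_N\Gamma(N)\le c$. Letting $c\downarrow c_d$ completes the proof of Theorem 3.1. ∎

## 6 Concluding Remarks

The optimal anytime pseudo-regret of adversarial bandits equals the best penalty-plus-stability bound for FTRL. Finding the best algorithm is therefore a convex problem over regularizers.

Several questions remain open.

- We have not determined the limit of $c_d/\sqrt d$, or shown that it exists.
- The lower bounds use adaptive adversaries, so the constant for oblivious adversaries may be smaller.
- Our bounds on the $o(\sqrt t)$ term and on $C_N$ depend on $d$, and they deteriorate as $\Gamma(N)$ approaches $c_d$.
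- It would be interesting to extend the $\mathcal O(t^{-1})$ last-iterate bound of Zhan et al. (2025) to nearly optimal regularizers.

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- R. Aumann and M. Maschler. *Repeated Games with Incomplete Information.* MIT Press, 1995.
- E. Bayraktar, I. Ekren and X. Zhang. A PDE approach for regret bounds under partial monitoring. arXiv:2209.01256, 2022.
- K. Gatmiry, J. Schneider and S. Jegelka. Computing optimal regularizers for online linear optimization. COLT, 2025.
- N. Harvey, C. Liaw, E. Perkins and S. Randhawa. Optimal anytime regret for two experts. FOCS, 2020.
- V. Kobzar and R. Kohn. A PDE-based analysis of the symmetric two-armed Bernoulli bandit. arXiv:2202.05767, 2022.
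- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
- T. Lattimore and A. György. Mirror descent and the information ratio. COLT, 2021.
- T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT, 2019.
- H. Luo and R. Schapire. Towards minimax online learning with unknown time horizon. ICML, 2014.
- A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: From value to algorithms. NeurIPS, 2012.
- C. Riou and J. Honda. The dynamics of Tsallis-INF in stochastic bandits: Characterizing logarithmic regret via a Markov process limit. arXiv:2612.42828, 2027.
- N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.
- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
- W. M. Wonham. Some applications of stochastic differential equations to optimal nonlinear filtering. SIAM J. Control, 1965.
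- J. Zhan, Y. Han and Z. Zhang. Last-iterate analyses of FTRL with the 1/2-Tsallis entropy in stochastic bandits. arXiv:2510.22819, 2025.
- J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. NeurIPS, 2019.
- J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

# Appendix

## A Important Facts

### A.1 Regular functions and the proof of Lemma 5.1

**Lemma A.1.** *Let $N=U+\varepsilon S$ be regular, let $C_0=4/\varepsilon$, and let $\Phi(x)=\max_{p\in\Delta^{d-1}}\{\langle p,x\rangle+N(p)\}$.*

1. *The maximizer $p(x)$ is interior. The function $\Phi$ is $C^2$, with $\nabla\Phi(x)=p(x)$ and $\partial_{ii}\Phi(x)=m_i(p(x))$.*
2. *We have $m_i(p)\le C_0\min\{p_i,1-p_i\}^{3/2}$.*
3. *Each $m_i$ extends continuously to $\Delta^{d-1}$.*

*Proof.* (1) The maximizer is interior because $S$ has infinite slope at the boundary. It is $C^1$ in $x$ by the implicit function theorem, and it equals $\nabla\Phi$. Differentiating the optimality condition shows that $u=\partial p/\partial x_i$ satisfies $\nabla^2N[u,v]=-v_i$ for all $v\in\mathbb T$. This $u$ attains the maximum defining $m_i$, and the maximal value is $u_i$.

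(2) We have $\nabla^2N[u,u]\le-C_0^{-1}\sum_ku_k^2p_k^{-3/2}$. Keeping only $k=i$ gives $m_i\le C_0p_i^{3/2}$. Keeping only $k\ne i$ and using $u_i=-\sum_{k\ne i}u_k$ gives $m_i\le C_0\sum_{k\ne i}p_k^{3/2}\le C_0(1-p_i)^{3/2}$.

(3) Substitute $u_k=p_k^{3/4}v_k$. Then $m_i$ is the maximum of a uniformly strongly concave quadratic in $v$ over the hyperplane orthogonal to $(p_k^{3/4})_k$. Both the quadratic and the hyperplane are continuous in $p\in\Delta^{d-1}$. ∎

*Proof of Lemma 5.1.* Put $\Phi_\gamma(x)=\max_p\{\langle p,x\rangle+\gamma N(p)\}$, and define $D_t$ by
$$\Phi_{\gamma_t}(-\hat L_{t+1})=\Phi_{\gamma_t}(-\hat L_t)-\langle p_t,\hat\ell_t\rangle+D_t.$$
Directly from the definitions,
$$\Phi_{\gamma_t}(-\hat L_t)\le\Phi_{\gamma_{t-1}}(-\hat L_t)+(\gamma_t-\gamma_{t-1})N(p_t),\qquad \Phi_{\gamma_T}(-\hat L_{T+1})\ge-\hat L_{T+1,j}+\gamma_TN(e_j).$$
The vector $\hat\ell_t$ is unbiased for $\ell_t-\frac12\mathbf 1$, and $\langle q_t-p_t,\ell_t\rangle\le d\theta_t$. Telescoping proves the lemma with $D_t+d\theta_t$ in place of $s_t$. Since $d\theta_t\le dC_0^2/\gamma_t^2$, it remains to bound the conditional mean of $D_t$.

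Drop the index $t$ and let $x=-\hat L/\gamma$. Taylor's theorem bounds this conditional mean by
$$\frac1{8\gamma}\sum_i\frac{\bar m_i}{q_i},\qquad\text{where }\ \bar m_i=\sup_{|r|\le1/(2\gamma q_i)}m_i(p(x+re_i)).$$
If $\theta=1/(2d)$, then both $\gamma$ and this expression are bounded, and the term can be absorbed into $C$ and $\omega$.

Otherwise $q_i\ge p_i/2+C_0^2/\gamma^2\ge C_0\sqrt{p_i}/\gamma$. Writing $a_i=\min\{p_i,1-p_i\}$, we get $|r|\le1/(2C_0\sqrt{a_i})$. By Lemma A.1, both $p_i(x+re_i)^{-1/2}$ and $(1-p_i(x+re_i))^{-1/2}$ are $C_0/2$-Lipschitz in $r$. So $a_i$ at most doubles over this range of $r$, and
$$\bar m_i/q_i\le6C_0\sqrt{a_i}.\tag{6}$$
Since $a_i\le1-p_j$ for all $i$ and $j$, this gives the second bound in $s_t$.

For the first bound, fix $\delta>0$. By (6), each arm with $p_i<\delta$ has $\bar m_i/q_i\le6C_0\sqrt\delta$. For arms with $p_i\ge\delta$, the range of $r$ shrinks to zero uniformly as $\gamma\to\infty$. The map $\nabla\Phi$ is Lipschitz and $m_i$ is uniformly continuous, so $\bar m_i/q_i\le m_i(p)/p_i+o(1)$ uniformly. Letting $\delta\downarrow0$ finishes the proof. ∎

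### A.2 Regularizers defined by level sets

**Lemma A.2.** *Let $F:(0,\infty)^d\to\mathbb R$ be $C^2$, with positive definite Hessian $H$ and negative partial derivatives. Suppose that $F$ takes a negative value and that $F(y)\to\infty$ as $\min_iy_i\to0$. Then $N(p)=\min\{\langle p,y\rangle:F(y)\le0\}$ is admissible. At the minimizer $y$,*
$$F(y)=0,\qquad p=-\frac{\nabla F(y)}{\|\nabla F(y)\|_1},\qquad 4\Lambda_N(p)\le\sum_i\frac{\partial_{ii}F(y)}{|\partial_iF(y)|}.$$

*Proof.* For $p\in\Delta_\circ$, the minimizer exists by coercivity and is unique by strict convexity. It satisfies $F(y)=0$ and $p=-\nu\nabla F(y)$, where $\nu=1/\|\nabla F(y)\|_1$. By the implicit function theorem, $y$ is a $C^1$ function of $p$. Since $y$ is the gradient of $N$, the function $N$ is $C^2$.

Let $\dot y$ be the derivative of $y$ in a direction $u\in\mathbb T\setminus\{0\}$. Then $\langle\nabla F,\dot y\rangle=0$ and $u=-\dot\nu\nabla F-\nu H\dot y$. We have $\dot y\neq0$ because $\nabla F\notin\mathbb T$. Hence
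$$\nabla^2N[u,u]=\langle u,\dot y\rangle=-\nu H[\dot y,\dot y]<0.$$
The vector $z_i=e_i-p_i\mathbf 1$ is orthogonal to $\nabla F$, so $u_i=\langle u,z_i\rangle=-\nu H[\dot y,z_i]$. Completing the square gives $m_i\le\nu H[z_i,z_i]$. Finally,
$$\sum_i\frac{\nu H[z_i,z_i]}{p_i}=\sum_i\frac{\nu H_{ii}}{p_i}-\nu H[\mathbf 1,\mathbf 1]\le\sum_i\frac{H_{ii}}{|\partial_iF|}.\qquad∎$$

## B Proof of Theorem 3.2

Parametrize the simplex by $p=p_1$. Then $m_1=m_2=-1/N''$. With $G=c-N$, the function $N$ is admissible with $\Gamma(N)\le c$ exactly when $G$ is $C^2$ and
$$0<G\le c,\qquad GG''\ge\frac1{4p(1-p)}.$$
By convexity of $\Gamma$, we may assume $G(p)=G(1-p)$.

Substitute $p=1/(1+e^{-s})$ and $G(p)=H(s)/(4\cosh(s/2))$. The differential inequality becomes
$$H''\ge H/4+1/H,$$
where $H$ is positive and even. Let $h=H(0)$. For $s>0$ we have $H'>0$. Multiplying by $2H'$ and integrating gives
$$(H')^2\ge(H^2-h^2)/4+2\log(H/h).$$
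Write $H=h\cosh w$ and $k=8/h^2$. Then
$$w'\ge\frac12\Big(1+k\frac{\log\cosh w}{\sinh^2w}\Big)^{1/2}.$$
Separating variables gives $\lim_{s\to\infty}(w-s/2)\ge I(k)$. Therefore
$$c\ge\lim_{s\to\infty}\frac{h\cosh w}{4\cosh(s/2)}\ge\frac h4e^{I(k)}=\frac{e^{I(k)}}{\sqrt{2k}}.$$

Conversely, for any $k>0$, solve $H''=H/4+1/H$ with $H(0)=\sqrt{8/k}$ and $H'(0)=0$. The solution is even and exists globally, and the differential inequalities above become equalities. The corresponding $G$ is convex and tends to $e^{I(k)}/\sqrt{2k}$ at both endpoints. So it is feasible with $c=e^{I(k)}/\sqrt{2k}$. Theorem 3.1 completes the proof. ∎

## C Upper Bounds in Theorem 3.3

First apply Lemma A.2 to $F(y)=\sum_i1/y_i-1$. This gives $N=S^2$ and $4\Lambda_N\le2$. Since $1\le S^2\le d$,
$$\Gamma\big(\kappa(S^2-1)\big)\le\kappa(d-1)+\frac1{2\kappa}.$$
Optimizing over $\kappa$ proves $c_d\le\sqrt{2(d-1)}$.

In the rest of this appendix, $a=11/10$. For $y\in(0,\infty)^d$ we write $\langle f\rangle=d^{-1}\sum_if(y_i)$.

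### C.1 A scalar inequality

For $D>0$, define $v>0$ by $D=9/(25v(1+v))$, and set
$$A(D)=a-\frac9{20(1+v)},\qquad P(D)=1+DA(D),\qquad b(D)=\frac{P'(D)}{P(D)}.$$
Thus $13/20<A<a$, and $a-A(D)\sim\frac34\sqrt D$ as $D\downarrow0$.

**Lemma C.1.** *If $2A-Pb\le\alpha\le a$, then $\alpha>b$ and $\alpha+b+Db/(\alpha-b)<2a$.*

*Proof.* Define the polynomials
$$X=13+39v+44v^2,\quad Q=117+698v+1000v^2+500v^3,\quad R=143+778v+1484v^2+750v^3.$$
We have $DA'(D)=-9v/(20(1+v)(1+2v))$ and $P=Q/(500v(1+v)^2)$. It follows that
$$a-(2A-Pb)=\frac9{20(1+2v)},\qquad Db=\frac{9X}{(1+2v)Q},\qquad a-b=\frac{9R}{10(1+2v)Q}.$$
Hence
$$(a-b)^2-(a-\alpha)^2-Db\ge\frac{9\,\big[36R^2-9Q^2-400(1+2v)XQ\big]}{400(1+2v)^2Q^2}.$$
The bracket equals
$$4563-131300v+1521052v^2+10451944v^3+19641616v^4+11536000v^5+400000v^6.$$
It is positive for $v>0$, because $131300^2<4\cdot4563\cdot1521052$. Thus $a-b>a-\alpha$ and $(\alpha-b)(2a-\alpha-b)>Db$, which is the claim. ∎

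### C.2 Mixing scales

For a positive decreasing function $g$, define
$$\mathcal J(g)=\frac{\langle yg\rangle}{\langle g\rangle}+\Big\langle-\frac{g'}g\Big\rangle.$$
For $D\ge0$, let $g_D(y)=1/(y(y+D))$.

**Lemma C.2.** *If $g=\sum_D\omega_Dg_D$ is a finite combination with positive weights, then*
$$\mathcal J(g)\le\sum_D\frac{\omega_D\langle g_D\rangle}{\langle g\rangle}\,\mathcal J(g_D).$$

*Proof.* The first term of $\mathcal J$ satisfies this with equality. Write $g=h/y$, where $h(y)=\sum_D\omega_D/(y+D)$. After cancelling the common term $\langle1/y\rangle$, we must show
$$\langle h/y\rangle\,\langle-h'/h\rangle\le\sum_D\omega_D\langle g_D\rangle\,\langle1/(y+D)\rangle.$$
Both sides are averages over pairs $(y,z)$ of coordinates. Put $\phi=1/h$, symmetrize in $(y,z)$, and divide by $h(y)h(z)/(yz)$. It then suffices to prove
$$y\phi'(y)+z\phi'(z)\le(y+z)\,\frac{\phi(z)-\phi(y)}{z-y},\tag{7}$$
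where the quotient means $\phi'(y)$ if $y=z$.

The zeros of $h$ are simple and interlace its poles, and $h'<0$ at each zero. By partial fractions, $\phi$ is therefore an affine function plus a positive combination of functions $-1/(y+s)$ with $s>0$. For affine functions, (7) is an equality. For $-1/(y+s)$, the right side minus the left side equals
$$\frac{s(y-z)^2}{(y+s)^2(z+s)^2}\ge0.\qquad∎$$

### C.3 Construction of the regularizer

Define
$$\alpha=\langle1/y\rangle,\qquad\beta_D=\langle1/(y+D)\rangle,\qquad f_D=\langle\log(1+D/y)\rangle-\log P(D).$$
Direct computation gives
$$\mathcal J(g_0)=2\alpha+\frac\alpha{\langle g_0\rangle},\qquad \mathcal J(g_D)=\alpha+\beta_D+\frac{D\beta_D}{\alpha-\beta_D}\quad(D>0).\tag{8}$$

**Consequences of $f_D\ge0$.** If $f_D\ge0$, then
$$\alpha\ge A,\qquad\langle g_D\rangle\ge(\log P)^2/D^2,\qquad\alpha\ge2A-P\beta_D.\tag{9}$$
To see this, put $z=\log(1+D/y)$ and $L=\log P$, so that $\langle z\rangle\ge L$. The first two claims follow from Jensen's inequality, since $D/y=e^z-1$ and $D^2g_D=e^z+e^{-z}-2\ge z^2$.

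For the third claim, consider the increasing function $\psi(z)=e^z-Pe^{-z}=2\sqrt P\sinh(z-L/2)$. It lies above its tangent at $L$ on all of $[0,\infty)$. On $[L/2,\infty)$ this follows from convexity. On $[0,L/2]$ the function is concave, so it suffices to check $z=0$, where the claim reads $(L/2)\cosh(L/2)\ge\sinh(L/2)$. Hence
$$1+D\alpha-P(1-D\beta_D)=\langle\psi(z)\rangle\ge\psi(L)=P-1,$$
which is the third claim.

**Parameters.** Fix $\epsilon\in(0,1)$. None of the following choices depends on $d$.

1. Choose $D_->0$ so small that $(a-A(D_-))/D_-\ge1/\epsilon$.
2. Choose $D_+>D_-$ so large that $\mathcal J(g_{D_+})\le2a$ whenever $\alpha\in[13/20,a]$. This is possible by (8), because $\beta_D\le1/D$ and $\alpha+1/\alpha<2a$ on that interval.
3. Choose $\eta>0$ so that $\mathcal J(g_D)\le2a$ whenever $D\in[D_-,D_+]$, $\beta_D\le b(D)+\eta$ and $2A-P\beta_D\le\alpha\le a$. This is possible by Lemma C.1 and compactness, because (8) is increasing in $\beta_D$.
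4. The second derivative of $f_D$ in $D$ is bounded on $[D_-,D_+]$ by some constant $C$, uniformly in $y$ and $d$. Choose an equally spaced grid $\mathcal D$ from $D_-$ to $D_+$ whose mesh $h$ satisfies $Ch\le\eta/2$.

Finally, take a sufficiently small $\kappa\le h\eta/2$ and set
$$F(y)=\alpha-a+2\kappa^{-3}\sum_{D\in\mathcal D}(f_D)_+^3.$$
This function satisfies the hypotheses of Lemma A.2. Let $N$ be the resulting admissible function. We have $\partial_iF=-g(y_i)/d$, where
$$g=g_0+\sum_{D\in\mathcal D}\omega_Dg_D,\qquad\omega_D=6\kappa^{-3}D(f_D)_+^2.$$
Fix $y$ with $F(y)=0$. Then $\alpha\le a$, and $f_D\le\kappa$ for all $D\in\mathcal D$.

**Each active scale has $\mathcal J(g_D)\le2a$.** Suppose that $\omega_D>0$, so that $f_D>0$. If $D=D_+$, the claim follows from (9) and choice 2. Otherwise, Taylor's theorem gives
$$\kappa\ge f_{D+h}-f_D\ge h(\beta_D-b(D))-Ch^2.$$
So $\beta_D\le b(D)+\eta$, and the claim follows from (9) and choice 3.

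**The total weight satisfies $\langle g\rangle\ge1/\epsilon$.** Suppose first that $a-\alpha\le\sqrt\kappa$. From $f_{D_-}\le\kappa$ and $x-x^2/2\le\log(1+x)\le x$, we obtain
$$\langle g_0\rangle\ge\frac{2(\alpha-A(D_-))}{D_-}-\frac{2\kappa}{D_-^2}.$$
By choice 1, this is at least $1/\epsilon$ for small $\kappa$.

Suppose instead that $a-\alpha>\sqrt\kappa$. Then some $D\in\mathcal D$ has $f_D^3\ge\kappa^{7/2}/(2|\mathcal D|)$, so $\omega_D$ is at least a constant times $\kappa^{-2/3}$. By (9), $\omega_D\langle g_D\rangle\ge1/\epsilon$ for small $\kappa$.

**Conclusion.** Lemma C.2 and (8) now give
$$\mathcal J(g)\le2a+\frac\alpha{\langle g\rangle}\le2a+a\epsilon.$$
Since $D^2g_D^2\le g_0\le g$, a second differentiation of $F$ yields
$$\frac{\partial_{ii}F}{|\partial_iF|}\le-\frac{g'(y_i)}{g(y_i)}+\frac{12|\mathcal D|}{\kappa^2d}.$$
By Lemma A.2, we have $N(p)=\langle yg\rangle/\langle g\rangle$ at the minimizer $y$. Because $\Lambda_{\lambda N}=\Lambda_N/\lambda$, Theorem 3.1 gives
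$$c_d\le\Gamma\Big(\frac{\sqrt d}2N\Big)=\frac{\sqrt d}2\sup_p\Big\{N(p)+\frac{4\Lambda_N(p)}d\Big\}\le\frac{\sqrt d}2\Big(2a+a\epsilon+\frac{12|\mathcal D|}{\kappa^2d}\Big).$$
Let $d\to\infty$ and then $\epsilon\downarrow0$. ∎

## D Lower Bound in Theorem 3.3

For each $d$, use Theorem 3.1 to choose a regular $N$ with $\Gamma(N)\le c:=c_d+1$. By Appendix C, $c=\mathcal O(\sqrt d)$. For $t\in[0,1]$, put $F(t,p)=\sqrt t\,(N(p)-c)$, so that $-c\le F\le0$.

**A test martingale.** Start at a point $p^0\in\Delta_\circ$ at a time $t_0<1$. With $\theta(t)=2/\sqrt{1-t}$ and independent Brownian motions $W_j$, let
$$dp=\theta(t)\sum_jp_j(e_j-p)\,dW_j.$$
Apply (1) with $u_j=\theta\sqrt{tp_j}\,(e_j-p)$ and divide by $2\sqrt t$. Since $\sum_j\sqrt{p_j}(1-p_j)\ge S(p)-1$, Itô's formula gives, for $t_0<t_1<1$,
$$F(t_0,p^0)\ge\mathbb EF(t_1,p(t_1))+\int_{t_0}^{t_1}\frac{\mathbb ES(p(t))-1}{\sqrt{1-t}}\,dt.$$

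The process $p(t)$ is the posterior of an index $J\sim p^0$ observed in Gaussian noise (Wonham, 1965). Explicitly, let $s=\int_{t_0}^t\theta^2=4\log\frac{1-t_0}{1-t}$. Then, in law,
$$p_j(t)\propto p^0_j\,Z_j\,e^{s\mathbf 1\{J=j\}},$$
where the $\log Z_j$ are i.i.d. $\mathcal N(-s/2,s)$ and independent of $J$.

Suppose that $\max_jp_j^0=\mathcal O(1/d)$. By Chebyshev's inequality, the normalizing sum tends to $1$ in probability, and
$$\mathbb ES(p(t))=e^{-s/8}S(p^0)+o(\sqrt d),$$
uniformly over such $p^0$ and over $t\le t_1$. Since $e^{-s/8}=\sqrt{(1-t)/(1-t_0)}$, we get
$$F(t_0,p^0)\ge\mathbb EF(t_1,p(t_1))+\frac{t_1-t_0}{\sqrt{1-t_0}}\,S(p^0)-o(\sqrt d).\tag{10}$$
Using $F\ge-c$, and letting $t_1\uparrow1$ after $d\to\infty$, we also get
$$F(t_0,p^0)\ge-c+\sqrt{1-t_0}\,S(p^0)-o(\sqrt d).\tag{11}$$

**Stopping early on the largest coordinates.** Apply (10) from the uniform distribution, with $t_0=0$ and $t_1=1/4$. Writing $p=p(1/4)$, we obtain
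$$0\ge\mathbb EF(1/4,p)+\sqrt d/4-o(\sqrt d).\tag{12}$$
Fix $M>0$. Let $w=\sum_j\min\{p_j,M/d\}$ and $p'_j=\min\{p_j,M/d\}/w$. Concavity and nonnegativity of $N$ give $N(p)\ge wN(p')$. Hence
$$F(1/4,p)\ge wF(1/4,p')-(1-w)c/2.\tag{13}$$

Let $Z$ have the lognormal law above with $s=4\log(4/3)$. Then $\mathbb EZ=1$ and $\mathbb E\sqrt Z=\sqrt3/2$. Put $\eta=\mathbb E(Z-M)_+$, which is positive. By the law of large numbers, in probability,
$$w\to1-\eta,\qquad\frac{wS(p')}{\sqrt d}\to\sqrt{1-\eta}\;\mathbb E\sqrt{\min\{Z,M\}}\ge\sqrt{1-\eta}\,\Big(\frac{\sqrt3}2-\frac\eta{2\sqrt M}\Big).$$
In particular, $\max_jp'_j=\mathcal O(1/d)$ with probability tending to one, and the complementary event contributes $o(\sqrt d)$ to (12). Apply (11) at $(1/4,p')$ and combine it with (12) and (13):
$$\Big(1-\frac\eta2\Big)\liminf_{d\to\infty}\frac{c_d}{\sqrt d}\ge\frac14+\frac{\sqrt3}2\sqrt{1-\eta}\,\Big(\frac{\sqrt3}2-\frac\eta{2\sqrt M}\Big).$$
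As $M\to\infty$ we have $\eta\downarrow0$, and the right side equals $1-\frac38\eta-o(\eta)$. For large $M$ this exceeds $1-\eta/2$. The lower limit is therefore strictly greater than one. ∎

## E Proof of Theorem 3.4

**Large $d$.** Run Algorithm 1 with $N=S$ and $\gamma_t=\sqrt{T+1-t}$. By Lemma A.1, $\Lambda_S\le S$. For $t\ge2$ we have $\gamma_t-\gamma_{t-1}+1/(2\gamma_t)=\mathcal O(\gamma_t^{-3})$. Lemma 5.1 therefore bounds the regret by $\gamma_1\sqrt d+o(\sqrt T)$, so $v_d\le\sqrt d$.

By Theorem 3.3, the claim holds for all sufficiently large $d$ with a common $\delta$. It remains to show that $v_d<c_d$ for each fixed $d$.

**Fixed $d$.** Let $c>c_d$, and take a regular $N$ with $\Gamma(N)\le c$. Let $p^*\in\Delta_\circ$ maximize $N$, and choose $j$ with $p^*_j\le1/2$. Put $u=e_j-p^*$ and
$$g(s)=c-N(p^*+su),\qquad 0\le s<1.$$
The function $g$ is convex, with $0<g\le c$ and $g'(0)=0$. Moreover,
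$$g\ge\Lambda_N\ge\frac{m_j}4\ge\frac{u_j^2}{4g''}\ge\frac1{16g''}.$$
This gives $g''\ge1/(16c)$, and hence $g(1/2)\ge1/(128c)$. In particular $c^2\ge1/128$, so $c_d>0$.

Integrating $2g'g''\ge g'/(8g)$ gives $(g')^2\ge\frac18\log(g/g(0))$. Convexity gives $g'(1/2)\le2c$. Together these bounds yield
$$g(0)\ge\epsilon(c):=\frac{e^{-32c^2}}{128c}.$$

Now run Algorithm 1 with $\gamma_t=\sqrt{\lambda^2T+t}$, where $\lambda>0$. For $t\ge2$ we have $\gamma_t-\gamma_{t-1}\ge1/(2\gamma_t)$. By Lemma 5.1, the regret at time $T$ is at most
$$\gamma_1(c-g(0))+c(\gamma_T-\gamma_1)+o(\sqrt T)=\big(c\sqrt{1+\lambda^2}-g(0)\lambda+o(1)\big)\sqrt T.$$
Minimizing over $\lambda$ gives $v_d^2\le c^2-\epsilon(c)^2$. Letting $c\downarrow c_d$, we conclude that $v_d^2\le c_d^2-\epsilon(c_d)^2<c_d^2$. ∎
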